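\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Concept Swaps Measure Code Length\\ Rather Than Concept Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concept-subspace accounts of in-context learning (ICL) are tested by swapping a low-rank component of the activation between two runs and checking that the top-1 answer follows. We ask how small a subspace can pass this test when the concept has dimension $r$, and answer the question for linear readouts. For $K$ held-out Gaussian concepts, the best override success obeys a zero--one law, whose threshold is given by water-filling on the cross-covariance spectrum. For a flat spectrum at level $\sigma\ge1$ and $\log K=o(r)$, the critical rank is $\max\{r/(1+\sigma),\,4\log K\}$. Half of the concept dimensions therefore suffice even without cross-subspace coupling. Any fixed isotropic coupling yields two orthogonal subspaces that both pass, each inside the inert complement of the other. For subspaces fitted to $r$ orthonormal concepts, the problem becomes one about binary codes and antipodal sets. Under strong coupling, the least rank that performs every swap is $\lceil\log_2r\rceil$ or $\lceil\log_2r\rceil+1$. If a fraction $\varepsilon$ of the pairs may fail, it is exactly $\lceil1/\varepsilon\rceil+1$ for all large $r$. In contrast, the cross-covariance estimator cannot exploit coupling, and a successful held-out swap with it bounds $r$ by about twice its rank.
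\end{abstract}

\section{Introduction}
A language model that learns in context must summarize its demonstrations in its activations. Statistical accounts describe this summary as a regression estimate or a posterior \cite{garg,xie}, and mechanistic studies locate it in task and function vectors \cite{hendel,todd}. Tang, Jiang, Karray and Hu \cite{tang} connect the two views through a concept subspace: tasks have the form $w=U\beta$ with $\beta\in\R^r$, and an internal state encodes $\beta$ linearly. In Llama-3-8B they find a subspace of rank about $70$ whose patch restores most of the ICL gain and whose swap redirects the answer. Its complement and random subspaces of the same rank have little effect.

This account contains two dimensions, the concept dimension $r$ of the model and the rank $k$ of the intervention. Reproducing arbitrary concept coordinates requires $k\ge r$. A swap test only requires the donor's label to come first. We therefore ask: \emph{How small can a subspace be and still swap the concepts of an $r$-dimensional concept space?} The answer determines what a successful low-rank swap proves about $r$.

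We study states $h=T\beta+\text{nuisance}$ that are read linearly through $U$. A swap must defeat two kinds of competitor. To defeat the source label, it must transfer half of the signal, and the $i$th patched direction can contribute up to $(1+\sigma_i)/2$ units out of $r$, where $\sigma_i$ is the $i$th singular value of $T$. To defeat the remaining labels, it must spread this signal over enough directions to identify the donor, as a codeword does. For held-out concepts we show that these two requirements determine the critical rank, including its constant.

A subspace that is fitted to the concepts on which it is tested can be smaller still. With $r=1024$ orthonormal concepts and no coupling, performing every swap takes rank $512$ or $513$. With strong coupling it takes rank $10$ or $11$. With sufficiently strong coupling, rank $6$ swaps $80\%$ of the pairs, however large $r$ is.

We make three contributions. First, we prove a sharp threshold for held-out swaps under an arbitrary spectrum (Theorem~\ref{thm:heldout}), and we count the mutually orthogonal subspaces that can all pass. Second, we determine the least rank of a fitted subspace to within one dimension at zero and at strong coupling (Theorem~\ref{thm:all}), and we find the exact limiting success rate at each fixed rank (Theorem~\ref{thm:most}). Third, we show that complement and random controls do not detect this compression, whereas the estimator of \cite{tang} and a simple logit diagnostic do give bounds on $r$. Proofs are in Appendix~\ref{app:proofs}.

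\section{Related Work}
\paragraph{Concept subspaces.}
The encoding model, the covariance regimes, the cross-covariance estimator and the intervention protocol that we analyze come from \cite{tang}. That work reports that the selected rank is stable, and cautions against reading it as an exact dimension. Our results quantify the possible gap. Unlike superposition \cite{elhage}, this gap does not come from a compressed representation, since it occurs even when the concepts are orthonormal.

\paragraph{Subspace patching.}
Distributed alignment search optimizes a subspace for interchange accuracy \cite{geiger}. Makelov et al.\ \cite{makelov} showed that a direction can steer a model by combining a component that is never read with one that is normally dormant; see also the reply \cite{wu}. Unrestricted nonlinear alignments can make such tests vacuous \cite{sutter}. The closest work is by Tanyel and Ayvaz \cite{tanyel}. They bound the mean first-order effect of a rank-$k$ patch on a two-label logit difference by a sum of $k$ eigenvalues. They also show that the bisector of an encoding direction and a readout direction at angle $\theta$ has gain $(1+\sec\theta)/2$. Lemma~\ref{lem:transfer} builds on this calculation, and the trace inequality in Theorem~\ref{thm:all}(i) is an application of their bound. A mean effect does not decide top-1 success among many labels. For example, one direction can have an arbitrarily large mean effect and leave the critical rank at $r/2$ (Corollary~\ref{cor:spectra}).

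\paragraph{Codes and extremal geometry.}
We treat competing labels by Shannon's spherical-cap argument \cite{shannon}, and the representation of labels by codewords goes back at least to \cite{dietterich}. Danzer and Gr\"unbaum \cite{danzer} proved that an antipodal set in $\R^k$ has at most $2^k$ points. Gerencs\'er and Harangi \cite{gerencser} obtained acute sets by perturbing a cube. We use both arguments. For double-normal pairs in $\R^k$, Pach and Swanepoel \cite{pach} applied the Erd\H{o}s--Stone theorem and showed that at most $k-1$ large classes can be mutually paired; Kupavskii \cite{kupavskii} showed that the truth is smaller by a logarithmic term. We borrow the Erd\H{o}s--Stone reduction and the idea of giving each class a private direction. Swapping is an affine-invariant relation with no orthogonality constraint, so it needs a different upper bound, and here the value $k-1$ is attained.

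\medskip
Earlier work thus shows that a learned patch can have an inflated effect. To our knowledge, it does not determine the rank needed to pass a multi-label swap test.

\section{The Rank of a Concept Swap}
\subsection{Problem Formalization}
Let $U\in\R^{d\times r}$ have orthonormal columns, with $r\ge2$ and $d\ge3r$. All projectors are orthogonal, $\|\cdot\|$ is the Euclidean or operator norm, and $\log$ is the natural logarithm.

\begin{assumption}[Linear encoding and readout]
\label{ass:model}
Concepts $\beta_1,\dots,\beta_K\in\R^r$ have states $h_a=T\beta_a+\xi_a$, where $U^\top T=I_r$ and $U^\top\xi_a=0$. In state $h$, label $c$ receives the score $\ip{U\beta_c}{h}/\|\beta_c\|$.
\end{assumption}

Write $T=U+\Gamma$, so that $U^\top\Gamma=0$ and $T^\top T=I_r+\Gamma^\top\Gamma$. Let $\sigma_1\ge\dots\ge\sigma_r\ge1$ be the singular values of $T$, with right singular vectors $x_1,\dots,x_r$. We call $\Gamma$ the \emph{coupling}.

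\begin{definition}[Concept swap]
The swap $a\to b$ by a projector $P$ \emph{succeeds} if $b$ has the strictly largest score in the state $h_a+P(h_b-h_a)$. The \emph{transfer matrix} of $P$ is $A=U^\top PT$.
\end{definition}

The patched state has concept coordinates
\begin{equation}
z=A\beta_b+(I_r-A)\beta_a+U^\top P(\xi_b-\xi_a).
\label{eq:z}
\end{equation}
A nuisance shared by both runs, such as the queried entity, cancels and may be ignored. In the rest of this section the concepts are held out.

\begin{assumption}[Held-out Gaussian concepts]
\label{ass:gauss}
The vectors $\beta_a\sim\N(0,I_r)$ and $\xi_a\sim\N(0,\Xi)$ are independent, and $P$ is chosen before they are drawn. Limits are along sequences with $r,K\to\infty$ and $\|\Xi\|\log K=o(r)$.
\end{assumption}

The \emph{override success} $p(P)$ is the probability that the swap $1\to2$ succeeds. The states have covariance $\Lambda=TT^\top+\Xi$, and every covariance with $U^\top\Lambda U=I_r$ has this form with $T=\Lambda U$. The block-diagonal regime \textbf{(BD)} of \cite{tang} is $\Gamma=0$, and their near-block-diagonal regime \textbf{(NBD)} is $\sigma_1\le\sqrt{1+\rho^2}$. The $\sigma_i$ are also the nonzero singular values of the cross-covariance $\E[h_a(U\beta_a)^\top]=TU^\top$ between states and target vectors.

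\subsection{Theoretical Analysis}
We first describe what an orthogonal patch can transfer.

\begin{lemma}[Transfer matrices]
\label{lem:transfer}
(i) If $P$ has rank at most $k$, then so does $A$. The matrix $(A+A^\top)/2$ has at most $k$ positive eigenvalues, and its $i$th largest eigenvalue is at most $(1+\sigma_i)/2$.

(ii) A matrix $A$ of rank at most $k$ is the transfer matrix of a projector of rank at most $k$ in each of the following cases:
(a) $A=\sum_i\alpha_ix_ix_i^\top$ with $0\le\alpha_i\le(1+\sigma_i)/2$;
(b) $A$ is symmetric and $0\preceq A\preceq\frac{1+\sigma_r}{2}I_r$;
(c) $\sigma_r\ge4\|A\|+2$.
\end{lemma}

Put $\ell=\sqrt{r(1-K^{-2/r})}$, so that $\ell^2\sim2\log K$ when $\log K=o(r)$. For a vector of gains $\alpha\in[0,\infty)^r$, define
\[
t(\alpha)=\sum_{i=1}^r\alpha_i,\qquad
v(\alpha)=\sum_{i=1}^r\big(\alpha_i^2+(1-\alpha_i)^2\big),\qquad
M(\alpha)=\max\Big\{\frac r2,\ \ell\sqrt{v(\alpha)}\Big\}.
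\]
Here $t$ is the transferred signal. The two terms in $M$ are the levels it must exceed to defeat the source label and the other $K-2$ labels. For $1\le k\le r$, let $\mathcal A_k$ be the set of gain vectors with $\alpha_i\le(1+\sigma_i)/2$ for $i\le k$ and $\alpha_i=0$ for $i>k$, and set
\[
\Phi_k=\max_{\alpha\in\mathcal A_k}\frac{t(\alpha)}{M(\alpha)}.
\]
Since $v=r-2t+2\sum_i\alpha_i^2$, the maximum is attained by water-filling: $\alpha_i=\min\{\nu,(1+\sigma_i)/2\}$ for $i\le k$, at some level $\nu$.

\begin{theorem}[Zero--one law for held-out swaps]
\label{thm:heldout}
Let Assumptions~\ref{ass:model} and~\ref{ass:gauss} hold, with $T$ and $k$ varying arbitrarily along the sequence. Then
\[
\sup_{\operatorname{rank}P\le k}p(P)\longrightarrow
\begin{cases}
1&\text{if }\liminf\Phi_k>1,\\
0&\text{if }\limsup\Phi_k<1.
\end{cases}
\]
\end{theorem}

\subsection{Spectral and Estimation Consequences}
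We say that the \emph{critical rank} is $k_0$ if, for each fixed $\eta\in(0,1)$, the supremum above tends to $1$ at rank $(1+\eta)k_0$ and to $0$ at rank $(1-\eta)k_0$. Both corollaries assume the setting of Theorem~\ref{thm:heldout} with $\log K=o(r)$.

\paragraph{(i) Optimized subspaces.}
\begin{corollary}[Explicit thresholds]
\label{cor:spectra}
\begin{enumerate}
\item[(a)] If all $\sigma_i$ equal $\sigma$, the critical rank is $\max\{r/(1+\sigma),\,4\log K\}$.
\item[(b)] If $\sigma_1\log K=o(r)$, Theorem~\ref{thm:heldout} holds with $(k+\sigma_1+\dots+\sigma_k)/r$ in place of $\Phi_k$.
\item[(c)] If only $o(\log K)$ of the $\sigma_i$ exceed $1$, the critical rank is $r/2$, however large they are.
\end{enumerate}
\end{corollary}

Under (BD), a subspace can thus pass while nearly half of the concept directions lie in its complement. Coupling lowers the rank further only if it is spread over at least order $\log K$ directions. A single dormant pathway, which can decide a two-label test, has no effect on the critical rank.

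\paragraph{(ii) The cross-covariance estimator.}
\begin{corollary}[A factor of two for every coupling]
\label{cor:estimator}
Let $P_k$ project onto $k$ leading left singular vectors of $TU^\top$. Then $p(P_k)\to1$ if $\liminf k/r>1/2$, and $p(P_k)\to0$ if $\limsup k/r<1/2$.
\end{corollary}

This is the population version of the estimator in \cite{tang}. If it succeeds at any fixed positive rate, then $r\le(2+o(1))k$, and the factor $2$ cannot be improved.

\subsection{Identifiability of the Mediating Subspace}
An inert complement suggests that no other directions can carry the concept. The next result gives the number of mutually orthogonal subspaces that can do so.

\begin{proposition}[Orthogonal mediators]
\label{prop:orth}
Under Assumptions~\ref{ass:model} and~\ref{ass:gauss}, suppose that $\sigma_1\log K=o(r)$ and $r^{-1}\sum_i\sigma_i\to\bar\sigma$. Fix a positive integer $m$. If $m<1+\bar\sigma$, there are $m$ mutually orthogonal projectors with $p(P_j)\to1$ for every $j$. If $m>1+\bar\sigma$, any $m$ mutually orthogonal projectors have $\min_jp(P_j)\to0$.
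\end{proposition}

Two orthogonal subspaces therefore pass as soon as $\bar\sigma>1$. This happens under (NBD) with $\Gamma^\top\Gamma=\rho^2I_r$, for every fixed $\rho>0$.

\section{From Held-Out Concepts to Fitted Subspaces}
\label{sec:fitted}
We now drop Assumption~\ref{ass:gauss} and let $P$ depend on the concepts. We take $K=r$ and $\beta_a=e_a$, so that each concept has its own dimension. Any nuisance can be absorbed into the columns of $T$, and we set $\xi_a=0$. A transfer matrix of rank at most $k$ factors as $A_{cb}=\ip{u_c}{y_b}$ with $u_c,y_b\in\R^k$. By Equation~\eqref{eq:z}, the swap $a\to b$ succeeds exactly when
\begin{equation}
\ip{u_b-u_c}{y_b-y_a}>\mathbf 1\{c=a\}\qquad\text{for all }c\ne b.
\label{eq:swap}
\end{equation}
When $u=y$, all swaps succeed exactly when the points $y_a$ are more than $1$ apart and every triangle they span is acute.

\paragraph{Performing every swap.}
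Let $k^\star$ be the least rank of a projector for which all $r(r-1)$ swaps succeed.

\begin{theorem}[Zero-error rank]
\label{thm:all}
Let $\kappa=r/(1+\sigma_r)$. There is a universal constant $C$ such that the following hold for every $T$.
\begin{enumerate}
\item[(i)] $\sum_{i\le k^\star}(1+\sigma_i)>r-1$ and $k^\star\ge\log_2r$.
\item[(ii)] $k^\star\le\kappa+\log_2r+C\big(\sqrt{\kappa\log r}+1\big)$.
\item[(iii)] If $\Gamma=0$, then $\lceil r/2\rceil\le k^\star\le\lfloor r/2\rfloor+1$.
\item[(iv)] If $\sigma_r\ge r$, then $\lceil\log_2r\rceil\le k^\star\le\lceil\log_2r\rceil+1$.
\end{enumerate}
\end{theorem}

For a flat spectrum, (i) and (ii) give $k^\star=\kappa+\log_2r+O(\sqrt{\kappa\log r}+1)$. This fixes the leading constant except when $\kappa\asymp\log r$, where we obtain only the order.

\begin{remark}[Finite-sample coupling is enough]
Let $h_a=Ue_a+\zeta_a$ with independent $\zeta_a\sim\N(0,r^{-1}(I_d-UU^\top))$. Averaged over $a$, the second moment of the state is isotropic, so there is no population coupling. If $r\to\infty$ and $r=o(d)$, however, all singular values of the realized Gaussian matrix $\Gamma=[\zeta_1,\dots,\zeta_r]$ are $(1+o_P(1))\sqrt{d/r}$. Theorem~\ref{thm:all} then gives $k^\star\asymp r^{3/2}d^{-1/2}+\log r$ with probability tending to one.
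\end{remark}

\paragraph{Performing most swaps.}
Reported success rates are usually well below $100\%$. Let $\tau_k(T)$ be the largest fraction of unordered pairs that one projector of rank at most $k$ swaps in both directions.

\begin{theorem}[Success rate at fixed rank]
\label{thm:most}
Fix $k\ge2$. As $r\to\infty$, uniformly in $d$ and $T$,
\[
\tau_k(T)\le1-\frac1{k-1}+o(1).
\]
Conversely, $\tau_k(T)\ge1-\frac1{k-1}$ whenever $\sigma_r$ exceeds a number depending only on $r$ and $k$. Hence, for fixed $\varepsilon\in(0,1)$, all large $r$, and $\sigma_r$ large in terms of $r$ and $\varepsilon$, the least $k$ with $\tau_k(T)\ge1-\varepsilon$ is $\lceil1/\varepsilon\rceil+1$.
\end{theorem}

\begin{remark}[Size of the coupling and of the margins]
The extremal construction needs very large coupling. At about twice the rank, $\sigma_r\ge2\lceil r/m\rceil$ suffices for success rate $1-1/m$. Split the concepts evenly into $m$ groups, and place each group on a quarter of the unit circle in its own coordinate plane of $\R^{2m}$. With $u=y$, condition~\eqref{eq:swap} holds across groups, and Lemma~\ref{lem:transfer}(ii)(b) applies because $\|A\|\le\lceil r/m\rceil$. These constructions, and the one for Theorem~\ref{thm:all}(iv), have small relative margins. In the construction for Theorem~\ref{thm:heldout}, the donor's score wins by a constant factor.
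\end{remark}

\section{Mechanistic Controls for Concept Swaps}
The standard controls accept the subspaces constructed above, but the scores of uninvolved labels distinguish them from the concept subspace. Return to Assumption~\ref{ass:gauss}. Let $s_{\rm patch}$, $s_{\rm donor}$ and $s_{\rm source}$ be the scores of label $3$ in the patched, donor and source states of the swap $1\to2$, and define
\[
\mathcal E(P)=\frac{\E(s_{\rm patch}-s_{\rm donor})^2}{\E(s_{\rm source}-s_{\rm donor})^2}.
\]

\begin{proposition}[What the controls certify]
\label{prop:controls}
Let $P$ have rank $k\le r$.
\begin{enumerate}
\item[(i)] Patching with $I_d-P$ leaves the source label strictly first with probability exactly $p(P)$.
\item[(ii)] If $\sigma_1=o(r)$, a uniformly random projector of rank $k$ has override success $o_P(1)$.
\item[(iii)] $\mathcal E(P)\ge1-k/r$, with equality for $P_k$ when $\Xi=0$. If $k\le r/3$ and $\liminf p(P)>0$, then $\mathcal E(P)\ge(1-o(1))\,r/(4k)$.
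\end{enumerate}
\end{proposition}

\paragraph{A dimension certificate.}
By (i), the complement control repeats the swap test whenever the output depends only on the patched state. By (iii), a measured value $\mathcal E(P)<1$ proves $r\le k/(1-\mathcal E(P))$ for every coupling, even if $P$ was optimized. This supports the recommendation of \cite{tanyel} to compare a learned patch with the whole-state patch.

\paragraph{Testable predictions.}
Where a linear readout is a good approximation, the theory predicts that (i) optimized subspaces pass at lower rank than cross-covariance subspaces when coupling is widespread; (ii) a second search inside the complement of a passing subspace can succeed; and (iii) passing subspaces of rank well below $r/4$ leave the uninvolved logits further from the donor's than no patch does. We have not tested these predictions on language models.

\section{Conclusion}
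The rank of a successful concept swap is set by the need to transfer half of the signal and to encode the identity of the donor. It is about $r/2$ without coupling and logarithmic in the number of labels under strong coupling. It can be bounded independently of $r$ when the subspace is fitted and some failures are allowed. Cross-covariance estimation on held-out concepts limits the gap to a factor of two, and uninvolved logits give a direct bound on $r$. Nonlinear downstream layers, and the zero-error rank for uneven spectra, are not resolved here.

\appendix
\section{Additional Theory and Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
(i) The matrix $2P-I_d$ is orthogonal, so every unit vector $x$ satisfies
\[
x^\top Ax=\tfrac12\ip{Ux}{Tx}+\tfrac12\ip{Ux}{(2P-I_d)Tx}\le\tfrac12(1+\|Tx\|).
\]
This quadratic form also vanishes on $\ker A$, which has codimension at most $k$. Both eigenvalue claims follow from the Courant--Fischer theorem.

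(ii) We may assume that $k=\operatorname{rank}A\ge1$. It suffices to find $Q\in\R^{d\times k}$ with columns in $\operatorname{span}(U,T)$, $\|Q\|\le1$ and $A=(U^\top Q)(T^\top Q)^\top$. Indeed, since $d\ge3r$, there is a matrix $W$ with $k$ orthonormal columns orthogonal to that span. Then $Q+W(I_k-Q^\top Q)^{1/2}$ has orthonormal columns, and the projector onto them has transfer matrix $A$.

For $1\le s\le\sigma_i$, put $\lambda_s=\sqrt{(1+s)/(2s)}$ and, with $0/0=0$,
\begin{equation}
q_i(s)=\lambda_s\Big(Ux_i+\frac{s-1}{\sigma_i^2-1}\,\Gamma x_i\Big).
\label{eq:q}
\end{equation}
Then $U^\top q_i(s)=\lambda_sx_i$, $T^\top q_i(s)=s\lambda_sx_i$, and $s\lambda_s^2=(1+s)/2$. Vectors with different indices are orthogonal. Moreover $\|q_i(s)\|^2\le\lambda_s^2(1+\frac{s-1}{s+1})=1$, with equality when $s=\sigma_i$.

In case (a), take the columns $\sqrt{2\alpha_i/(1+\sigma_i)}\,q_i(\sigma_i)$ for which $\alpha_i>0$. In case (b), write $A=\frac{1+\sigma_r}{2}YY^\top$ with $\|Y\|\le1$, and take $Q=\sum_iq_i(\sigma_r)x_i^\top Y$. In case (c), write $A=XY^\top$, where $Y$ has orthonormal columns and $\|X\|=\|A\|$. With $\epsilon=1/(2\|A\|)$, take
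\[
Q=\epsilon UX+\Gamma(\Gamma^\top\Gamma)^{-1}(Y/\epsilon-\epsilon X).
\]
Then $U^\top Q=\epsilon X$, $T^\top Q=Y/\epsilon$, and $\|Q\|\le\frac12+(2\|A\|+\frac12)/(\sigma_r-1)\le1$.
\end{proof}

\subsection{Auxiliary concentration facts}
Work under Assumption~\ref{ass:gauss}. Then $\ell\to\infty$ and $\ell^2\le\min\{r,2\log K\}$. For the swap $1\to2$, Equation~\eqref{eq:z} gives $z\sim\N(0,S)$ with
\begin{equation}
S\succeq AA^\top+(I_r-A)(I_r-A)^\top\succeq\tfrac12I_r.
\label{eq:S}
\end{equation}
Write $t=\tr A$ and $V=\tr S$. Let $s_2$, $s_1$ and $s_*$ be $\sqrt r$ times the patched scores of the donor, the source and the best other label.

\begin{lemma}[The three scores]
\label{lem:scores}
For every sequence of projectors,
\begin{equation}
\begin{gathered}
s_2=(1+o_P(1))\big(t+O_P(\sqrt V)\big),\qquad
s_1=(1+o_P(1))\big(r-t+O_P(\sqrt V)\big),\\
s_*=(1+o_P(1))\,\ell\|z\|.
\end{gathered}
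\label{eq:scores}
\end{equation}
Suppose also that $A$ is symmetric with eigenvalues $\alpha_i\ge0$, and that $\ell\max_i\alpha_i=o(t(\alpha)+M(\alpha))$. Then $p(P)\to1$ if $\liminf t(\alpha)/M(\alpha)>1$, and $p(P)\to0$ if $\limsup t(\alpha)/M(\alpha)<1$.
\end{lemma}

\begin{proof}
The variables $\ip{\beta_2}{z}$ and $\ip{\beta_1}{z}$ have means $t$ and $r-t$ and variances at most $2V$. Since $\|\beta_a\|/\sqrt r\to1$ in probability, the first two estimates follow.

Given $z$, the cosines between $z$ and $\beta_3,\dots,\beta_K$ are independent copies of a variable $\omega$ with density $c_r(1-x^2)^{(r-3)/2}$, where $c_r\asymp\sqrt r$. Let $x_0=\ell/\sqrt r$, so that $(1-x_0^2)^{r/2}=1/K$. For fixed $\lambda\in(0,1)$,
\[
K\Pr(\omega>\lambda x_0)\ge c_r(1-\lambda)x_0\asymp\ell\to\infty.
\]
For fixed $\lambda>1$, the probability vanishes if $\lambda x_0\ge1$. Otherwise, integration and Bernoulli's inequality give
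\[
\Pr(\omega>\lambda x_0)\le\frac{c_r(1-\lambda^2x_0^2)^{(r-1)/2}}{(r-1)\lambda x_0}=O\big(K^{-\lambda^2(r-1)/r}\big)=o(1/K).
\]
The largest cosine is therefore $(1+o_P(1))x_0$, which proves Equation~\eqref{eq:scores}.

For the last claim write $z=z_0+n$, where $n$ is the nuisance term in Equation~\eqref{eq:z}. We have $\ell^2\,\E\|n\|^2\le4r\|\Xi\|\log K=o(r^2)$. The variable $\|z_0\|^2$ has mean $v=v(\alpha)$ and variance at most $2v\max_i(\alpha_i^2+(1-\alpha_i)^2)$, so $\|z_0\|=\sqrt v+O_P(1+\max_i\alpha_i)$. Also $\sqrt V=o(M(\alpha))$ and $\ell=o(r)$. Hence $(s_2,s_1,s_*)=(t,\,r-t,\,\ell\sqrt v)$ up to errors $o_P(t+M(\alpha))$, and both limits follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:heldout}}
\begin{proof}
Suppose first that $\liminf\Phi_k>1$. Let $\alpha$ attain $\Phi_k$, and write $t=t(\alpha)$ and $v=v(\alpha)$. Eventually $t\ge\max\{r/2,\ell\sqrt v\}$. Set $\theta=\max\{1,\sqrt{v/\ell}\}$ and $\alpha_i'=\min\{\alpha_i,\theta\}$. Then $v(\alpha')\le v$, and
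\[
t-t(\alpha')\le v/\theta\le\sqrt{\ell v}\le t/\sqrt\ell,\qquad
\ell\theta\le\ell+\sqrt{\ell v}=o(t).
\]
Thus $\liminf t(\alpha')/M(\alpha')>1$. Lemma~\ref{lem:transfer}(ii)(a) realizes $\alpha'$ at rank at most $k$, and Lemma~\ref{lem:scores} gives $p(P)\to1$.

Conversely, suppose that projectors of rank at most $k$ have $p(P)\ge p_0>0$ along a subsequence. We show that $\Phi_k\ge1-o(1)$ along it. Now $t=\tr A$. Each deterministic inequality below is obtained by intersecting the success event with events of total failure probability less than $p_0$.

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $S$. For $\epsilon>0$,
\[
\Pr(\|z\|^2\le\epsilon V)\le e\,\E e^{-\|z\|^2/(\epsilon V)}
=e\prod_i\Big(1+\frac{2\mu_i}{\epsilon V}\Big)^{-1/2}\le e\sqrt\epsilon.
\]
Choose $\epsilon$ with $e\sqrt\epsilon<p_0/2$. Success requires $s_2>s_*$, and $\ell\to\infty$, so Equation~\eqref{eq:scores} gives $t/\sqrt V\to+\infty$. Success also requires $s_2>s_1$, and therefore
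\begin{equation}
t\ge(1-o(1))\,r/2.
\label{eq:half}
\end{equation}
The rank of $P$ has not been used so far.

The norm of $z$ need not concentrate, so we remove its largest modes. Choose integers $j\to\infty$ with $j=o(r)$ and $jV=o(t^2)$, and put $V'=\sum_{i>j}\mu_i$. In the eigenbasis of $S$ we have $\|z\|^2\ge\sum_i\min\{\mu_i,\mu_j\}G_i^2$, with independent standard normal $G_i$. This sum has mean $m\ge\max\{V',j\mu_j\}$ and variance at most $2\mu_jm\le2m^2/j$. Hence $\|z\|^2\ge(1-o_P(1))V'$, and $s_2>s_*$ now gives
\begin{equation}
t\ge(1-o(1))\,\ell\sqrt{V'}.
\label{eq:others}
\end{equation}

Compress $(A+A^\top)/2$ to the span of the last $r-j$ eigenvectors of $S$. Let $b_1\ge\dots\ge b_{r-j}$ be the eigenvalues of the compression, with orthonormal eigenvectors $w_i$. By Cauchy--Schwarz and Equation~\eqref{eq:S},
\[
\sum_ib_i\ge t-\sqrt j\,\|A\|_F\ge t-\sqrt{jV},\qquad
V'=\sum_iw_i^\top Sw_i\ge\sum_i\big(b_i^2+(1-b_i)^2\big).
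\]
Let $\alpha_i=\max\{b_i,0\}$, padded with $j$ zeros. Interlacing and Lemma~\ref{lem:transfer}(i) give $\alpha\in\mathcal A_k$. We have $t(\alpha)\ge(1-o(1))t$. We also have $v(\alpha)\le V'+j=(1+o(1))V'$, because $V'\ge(r-j)/2$. Equations~\eqref{eq:half} and~\eqref{eq:others} yield $t(\alpha)/M(\alpha)\ge1-o(1)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:spectra} and~\ref{cor:estimator}}
\begin{proof}[Proof of Corollary~\ref{cor:spectra}]
(a) For $\alpha\in\mathcal A_k$ we have $v\ge r-2t+2t^2/k$, with equality if $\alpha_1=\dots=\alpha_k$. If $t<r/4$, then $t/M<1/2$. Otherwise $|r-2t|/t^2=O(1/r)$, so
\[
\frac{\ell^2v}{t^2}\ge(4+o(1))\frac{\log K}{k}+o(1),
\]
again with equality for equal gains. Together with $t\le k(1+\sigma)/2$, this gives $\limsup\Phi_k<1$ below the stated rank. Above it, the gains $\alpha_1=\dots=\alpha_k=(1+\sigma)/2$ give $\liminf\Phi_k>1$.

(b) Always $\Phi_k\le r^{-1}\sum_{i\le k}(1+\sigma_i)$. If the right side is at least $1+\eta$, choose $\alpha\in\mathcal A_k$ with $t=(1+\eta)r/2$. Then $v\le r+(1+\sigma_1)t=O(\sigma_1r)$. Hence $\ell\sqrt v=o(r)$, and eventually $\Phi_k\ge1+\eta$.

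(c) Let $j=o(\log K)$ singular values exceed $1$. If $\alpha\in\mathcal A_k$ has $t/M\ge1/2$, then $\sqrt v\le2t/\ell$, and so $t\le k+\sqrt{jv}=k+o(t)$. Thus $\Phi_k\le\max\{1/2,(2+o(1))k/r\}$. Conversely, $k$ unit gains have $t=k$ and $v=r$, which eventually gives $\Phi_k\ge2k/r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:estimator}]
The left singular vectors are $Tx_i/\sigma_i$. Hence $P_kT=T\sum_{i\le k}x_ix_i^\top$ and $A=\sum_{i\le k}x_ix_i^\top$. Apply Lemma~\ref{lem:scores} with $t=k$, $v=r$ and, eventually, $M=r/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:orth}}
\begin{proof}
If $m<1+\bar\sigma$, choose $\eta>0$ with $m(1+\eta)<1+\bar\sigma$. Since $\sigma_1=o(r)$, we can greedily choose disjoint index sets $I_1,\dots,I_m$ with $\sum_{i\in I_j}(1+\sigma_i)=(1+\eta+o(1))r$. Let $P_j$ project onto the orthonormal vectors $q_i(\sigma_i)$, $i\in I_j$, of Equation~\eqref{eq:q}. These projectors are mutually orthogonal, and $P_j$ has transfer matrix $\sum_{i\in I_j}\frac{1+\sigma_i}{2}x_ix_i^\top$. Its gains satisfy $t=(1+\eta+o(1))r/2$ and $v=O(\sigma_1r)$, so $\ell\max_i\alpha_i\le\ell\sqrt v=o(r)$. Lemma~\ref{lem:scores} gives $p(P_j)\to1$.

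Conversely, suppose that $\min_jp(P_j)$ is bounded away from zero along a subsequence. By Equation~\eqref{eq:half}, the transfer matrix of the projector $\sum_jP_j$ has trace at least $(m-o(1))r/2$. By Lemma~\ref{lem:transfer}(i), this trace is at most $\sum_i(1+\sigma_i)/2$. Hence $m\le1+\bar\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
Call a set \emph{acute} if $\ip{y-y'}{y-y''}>0$ for all distinct $y,y',y''$ in it. By the law of cosines, a set is acute if its largest squared distance is less than twice its smallest. The next lemma is the construction of \cite{gerencser}, whose proof we include for convenience.

\begin{lemma}[Gerencs\'er--Harangi]
\label{lem:cube}
The set $\{\pm1\}^N\times\{0\}\subset\R^{N+1}$ has arbitrarily small perturbations that are acute.
\end{lemma}

\begin{proof}
No angle spanned by cube vertices is obtuse. Move a vertex $b$ to $((1-s)b,h)$, where $h>0$ is small and $s=h^2/(8N)$. For unmoved vertices $a\ne c$, the inner product at $b$ is at least $h^2-4Ns>0$. The one at $a$ is $(1-s)\ip{b-a}{c-a}+s\ip{a}{a-c}\ge2s$, and likewise at $c$. Move the vertices one at a time, each by so little that the angles already made acute remain acute.
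\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Lower bounds.} Condition~\eqref{eq:swap} with $c=a$ says that $(e_b-e_a)^\top A(e_b-e_a)>1$. Summing over pairs gives $\tr\big(A(I_r-\mathbf1\mathbf1^\top/r)\big)>(r-1)/2$. The left side is at most the sum of the positive eigenvalues of $(A+A^\top)/2$, so Lemma~\ref{lem:transfer}(i) gives the first bound in (i).

For $b\ne c$, let $f=\ip{u_b-u_c}{\cdot}$. The swaps into $b$ and into $c$ show that, on $D=\operatorname{conv}\{y_a\}$, the function $f$ has its unique maximum at $y_b$ and its unique minimum at $y_c$. We now follow \cite{danzer}. The sets $(D+y_b)/2$ and $(D+y_c)/2$ lie in $D$, on opposite sides of the hyperplane $f=f(y_b+y_c)/2$. Comparing volumes in the affine hull of $D$ gives $r\le2^{\dim D}\le2^{k^\star}$. This proves (i), and with it the lower bounds in (iii) and (iv).

For the upper bounds, Lemma~\ref{lem:transfer}(ii)(b) shows that it suffices to find an acute set of $r$ points in $\R^k$ whose distances exceed $1$ and whose Gram matrix has norm at most $r/(2\kappa)$.

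\emph{No coupling.} Pair the coordinates as $\{2i-1,2i\}$ for $i\le r/2$. Choose a unit vector $g$ that is constant on each pair and takes different values on different pairs. If $r$ is odd, take $g$ close to $e_r$. Let $A$ project onto the span of $g$ and the vectors $e_{2i-1}-e_{2i}$, and put $y_a=Ae_a$. Squared distances equal $2$ within a pair and $1+(g_a-g_b)^2$ between pairs. From an unpaired point they are close to $3/2$. They all lie in $(1,2]$, since $A$ is a projector, so the set is acute. This proves (iii).

\emph{Random projections.} We use the following form of the Johnson--Lindenstrauss lemma \cite{dasgupta}. If $0<\epsilon\le1/4$ and $10\epsilon^{-2}\log r\le k\le r$, then some rank-$k$ projector $\Pi$ multiplies all squared distances among $r$ given points of $\R^r$ by factors between $(1-\epsilon)k/r$ and $(1+\epsilon)k/r$. Take $k=\lceil(\sqrt\kappa+13\sqrt{\log r})^2\rceil$ and $\epsilon=\sqrt{10\log r/k}\le1/4$. Since $k^\star\le r$, we may assume $k\le r$. The points $y_a=\sqrt{r/(2\kappa)}\,\Pi e_a$ have the required Gram norm. Their squared distances are at least $(1-\epsilon)k/\kappa>1$ and have ratio at most $5/3$. Thus $k^\star\le k$, which proves (ii) when $\kappa\ge\log r$.

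\emph{Binary codes.} Let $n=\lceil\log_2r\rceil$. Suppose that a binary linear code of length $N$ and dimension $n$ has minimum distance greater than $\kappa$, and has a generator matrix with distinct columns. Write $r$ of its words, with entries $\pm1$, as the rows of a matrix $Y$. Over the whole code the coordinates are distinct characters of $\mathbb F_2^n$, so $\|Y\|^2\le2^n<2r$. The rows of $Y/(2\sqrt\kappa)$ therefore have distances greater than $1$ and Gram norm less than $r/(2\kappa)$. Both inequalities are strict and survive the perturbation of Lemma~\ref{lem:cube}, so $k^\star\le N+1$. If $\sigma_r\ge r$, then $\kappa<1$, and the code $\mathbb F_2^n$ proves (iv).

For $\kappa<\log r$ we use the Gilbert--Varshamov argument. Let $N=\lceil(2\sqrt\kappa+\sqrt{n+1})^2\rceil$, and draw the $n\times N$ generator matrix uniformly. The binary entropy satisfies $H_2(x)\le2\sqrt x$. Hence some nonzero message is encoded with weight at most $\kappa$ with probability at most
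\[
2^{\,n-N+NH_2(\kappa/N)}\le2^{\,n-N+2\sqrt{\kappa N}}\le\tfrac12.
\]
Two columns coincide with probability at most $N^22^{-n}$, which is less than $1/2$ for large $r$. A suitable code therefore exists, and $N=\log_2r+O(\sqrt{\kappa\log r}+1)$. Bounded values of $r$ are absorbed into $C$. This completes (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:most}}
The upper bound rests on the following geometric obstruction.

\begin{lemma}[Mutually enclosing slabs]
\label{lem:slab}
For each $k\ge2$ there is an $N$ for which no $N$-point sets $V_1,\dots,V_k\subset\R^k$ have the following property. For every $i$ and all distinct $y,y'\in V_i$, some linear functional $f$ takes values strictly between $f(y)$ and $f(y')$ on all of $Y_i:=\bigcup_{j\ne i}V_j$.
\end{lemma}

\begin{proof}
Suppose that such sets exist, and call $f$ a \emph{slab functional} of the pair $y,y'$. Let $V=\bigcup_iV_i$, translated into $E=\operatorname{span}(V-V)$. For a functional $f$ on $E$, write $\|f\|=\max_Vf-\min_Vf$, which is a norm, and write $\|f\|_i$ for the same width over $Y_i$. Put $\eta=1/(16k^2)$.

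In the dual norm $V$ has diameter at most $1$, so it is covered by $(1+4/\eta)^k$ sets of diameter at most $\eta$. For $N$ large in terms of $k$, each $V_i$ therefore contains a set $Q_i$ of $40k^2+4$ points such that $|f(y-y')|\le\eta\|f\|$ for all $f$ and all $y,y'\in Q_i$. A slab functional of a pair in $Q_i$ satisfies
\begin{equation}
\|f\|_i<|f(y-y')|\le\eta\|f\|.
\label{eq:thin}
\end{equation}

\emph{Step 1: each set supplies a coordinate axis.} For each $i$, fix a pair $y,y'\in Q_i$ and a slab functional $f_i$ with $\|f_i\|=1$. Some $w\in V$ has $|f_i(w-y)|\ge1/2$. It cannot lie in $Y_i$, so $\delta_i=w-y$ is a difference of two points of $V_i$. It follows that $|f(\delta_j)|\le\|f\|_i$ for all $f$ and all $j\ne i$.

The matrix $(f_i(\delta_j))$ has diagonal entries of modulus at least $1/2$ and other entries of modulus at most $\eta$, so it is invertible. As $\dim E\le k$, the $\delta_i$ form a basis of $E$ and the $f_i$ form a basis of its dual. Expand any $f$ in the $f_i$, and evaluate it at the $\delta_j$ whose coefficient has the largest modulus. This gives
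\begin{equation}
\|f\|\le4k\max_j|f(\delta_j)|.
\label{eq:basis}
\end{equation}
Let $g_1,\dots,g_k$ be the coordinates in the basis $(\delta_i)$, so that $\|g_i\|\le4k$, and let $\omega_i=\|g_i\|_i$. Translate $V$ so that each $g_i$ vanishes at a point of $Y_i$. Then $|g_i|\le\omega_i$ on $Y_i$.

\emph{Step 2: the points of $Q_i$ are separated along their own axis.} Let $f$ be a slab functional of a pair $y,y'\in Q_i$. For $j\ne i$ we have $|f(\delta_j)|<\eta\|f\|$, so the maximum in Equation~\eqref{eq:basis} is attained at $j=i$. Rescale $f$ so that $f(\delta_i)=1$. Then
\begin{equation}
f=g_i+\sum_{j\ne i}\lambda_jg_j,\qquad|\lambda_j|\le\|f\|_i\le4k\eta.
\label{eq:expand}
\end{equation}
The triangle inequality gives $\omega_i\le5k^2\|f\|_i$. Combined with Equation~\eqref{eq:thin}, this yields
\[
|g_i(y-y')|>(1-4k^2\eta)\|f\|_i\ge\frac{\omega_i}{10k^2}.
\]
At most $40k^2+1$ points of $Q_i$ can therefore have $|g_i|\le2\omega_i$. Among the others, choose $y_i\ne y_i'$ at which $g_i$ has the same sign. Order them so that $|g_i(y_i)|\ge|g_i(y_i')|=:\mu_i>2\omega_i$.

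\emph{Step 3: the pair farthest from the origin has no slab.} Choose $i$ with $\mu_i$ maximal, and let $w=y_j'$ for some $j\ne i$. Let $f$ be a slab functional of $y_i,y_i'$, normalized as in Equation~\eqref{eq:expand}. For $y\in\{y_i,y_i'\}$, the two numbers $g_i(y-w)$ have the same sign and modulus greater than $\mu_i/2$. For $l\ne i$, both $|g_l(y)|$ and $|g_l(w)|$ are at most $\mu_l\le\mu_i$. Hence
\[
|f(y-w)-g_i(y-w)|\le k\cdot4k\eta\cdot2\mu_i=\mu_i/2.
\]
So $f(y_i-w)$ and $f(y_i'-w)$ have the same sign, although $w\in Y_i$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
\emph{Upper bound.} Join two concepts if they are swapped in both directions. Suppose that this graph contains a complete $k$-partite graph with classes of size $N$. For distinct $b,c$ in one class and $a$ in another, condition~\eqref{eq:swap} for $a\to b$ and $a\to c$ gives
\[
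\ip{u_b-u_c}{y_c}<\ip{u_b-u_c}{y_a}<\ip{u_b-u_c}{y_b}.
\]
The points in each class are thus distinct, and they contradict Lemma~\ref{lem:slab}. By the Erd\H{o}s--Stone theorem \cite{erdosstone}, a graph on $r$ vertices that omits this fixed $k$-partite graph has at most $(1-\frac1{k-1}+o(1))\binom r2$ edges.

\emph{Construction.} Split the concepts as evenly as possible into $m=k-1$ groups. At least a fraction $1-1/m$ of the pairs lie in different groups, and we swap all of those. Write $(i,n)$ for the $n$th member of group $i$. Define heights one group at a time: $L_i$ is the maximum of $m$ and all heights in earlier groups, and $(i,n)$ has height $H_{(i,n)}=(4L_i)^n$. Set
\[
y_{(i,n)}=H_{(i,n)}e_i+i\,e_{m+1}\in\R^{m+1},\qquad
R_i(\delta)=-\delta_{m+1}-\sum_{l<i}\delta_l\quad(\delta\in\R^{m+1}),
\]
and, for a constant $\Omega>0$, define $u_{(i,n)}$ by
\[
\ip{u_{(i,n)}}{\delta}=\Omega\,\delta_i+\sum_{l=1}^{n-1}\Big(\delta_i-2(4L_i)^lR_i(\delta)\Big).
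\]
Let $b=(i,n)$, let $a$ lie in a group $j\ne i$, and let $\delta=y_b-y_a$. Then $R_i(\delta)$ equals $j-i$ if $j>i$, and $H_a-(i-j)$ if $j<i$. In both cases $1\le R_i(\delta)\le L_i$. Since $\delta_i=(4L_i)^n$, the expression $\delta_i-2(4L_i)^lR_i(\delta)$ is positive for $l<n$ and negative for $l\ge n$. Thus $b$ is the unique maximizer of $\ip{u_c}{\delta}$ within group $i$.

Among $\delta_1,\dots,\delta_m$, only $\delta_i$ is positive. For large $\Omega$, the label $b$ is therefore the unique maximizer overall, simultaneously for the finitely many pairs $(a,b)$. Multiplying all $u_c$ by a large constant gives condition~\eqref{eq:swap}. The resulting matrix $A$ has rank at most $k$ and depends only on $r$ and $k$, so Lemma~\ref{lem:transfer}(ii)(c) applies for large $\sigma_r$.

Finally, $1/(k-1)\le\varepsilon$ holds exactly when $k\ge\lceil1/\varepsilon\rceil+1$. Since $\tau_k$ is nondecreasing in $k$, the last claim follows.
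\end{proof}

\subsection{Proof of Proposition~\ref{prop:controls}}
\begin{proof}
(i) We have $h_1+(I_d-P)(h_2-h_1)=h_2+P(h_1-h_2)$. The complement patch is therefore the swap $2\to1$, which succeeds with probability $p(P)$.

(ii) Let $q_1,\dots,q_d$ be a uniformly random orthonormal basis, and put $X_i=q_i^\top TU^\top q_i$. Then $\tr A=\sum_{i\le k}X_i$, $\E X_i=r/d$, and $\operatorname{Var}X_i\le2\|T\|_F^2/d^2$. The $X_i$ are exchangeable with constant sum, so their covariances are nonpositive. Thus $\tr A$ has mean $kr/d\le r/3$ and variance at most $2kr\sigma_1^2/d^2=o(r^2)$. With probability tending to one, $\tr A\le2r/5$. By Equation~\eqref{eq:half}, override success tends to zero uniformly over such projectors.

(iii) The direction of $\beta_3$ is uniform and independent of $(z,\beta_1,\beta_2)$, so $\mathcal E(P)=\E\|z-\beta_2\|^2/(2r)$. Write $t=\tr A$, and note that $t^2\le k\|A\|_F^2$. Equation~\eqref{eq:z} gives
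\[
r\,\mathcal E(P)\ge\|I_r-A\|_F^2\ge r-2t+\frac{t^2}{k}=r-k+\frac{(t-k)^2}{k}\ge r-k.
\]
All three inequalities are equalities for $P_k$ when $\Xi=0$. The expression $r-2t+t^2/k$ increases for $t\ge k$, so the last claim follows from Equation~\eqref{eq:half}.
\end{proof}

\end{document}
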